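# Reachability, Safe Radius and Round Complexity of Federated Generalized EM

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated generalized expectation-maximization algorithm FedGEM, a client reports an uncertainty set for each component, and the server returns a point of that set. We determine what such a server can do to an isotropic Gaussian mixture with $K$ local components in dimension $d\ge\max\{4,K+1\}$. Up to boundary points, the reachable parameters form exactly one connected component of a likelihood superlevel set. We derive two limits on convergence guarantees. First, for equal weights, the largest initialization radius that is safe against all permitted updates is $R_{\min}/\sqrt{2K}$, up to an additive logarithmic term. The existing analysis uses a radius close to $R_{\min}/2$, from which permitted updates can end at a spurious local maximum. Second, on an explicit family of separated mixtures seeded by `k-means++`, every server needs $\Omega(R_{\max}^2/d)$ updates to locate all clusters, except with probability exponentially small in $K$. A matching construction attains this order for large $R_{\max}$.

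## 1 Introduction

A manufacturer that services equipment at many sites may want a common catalogue of fault types without collecting any site's measurements. Ibrahim, Gebraeel and Xie (2026) propose FedGEM for this task. Each client runs EM and reports, for every component, a ball of parameters that do not lower its EM surrogate. The server uses intersections of these balls to share information, and it keeps each update inside the client's ball.

Their convergence analysis treats the update as an **arbitrary point of the ball**. It inherits the contraction region of ordinary EM, whose radius for Gaussian mixture models (GMMs) is nearly half the minimum separation $R_{\min}$. This raises two questions. How large can the region be if every permitted update must be harmless? And can a well-informed server remove the need for a good initialization?

**Contributions.** We answer both questions for isotropic GMMs with finitely many samples.

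1. We **characterize the reachable set** (Theorem 1). Although each component must respect its own surrogate, the server can trade the fit of one component for that of another. The only obstruction is a barrier in the total likelihood.

2. We find the **safe initialization radius** (Theorem 2). For weights $\pi_k$ and separations $R_{ij}$ it is, up to a logarithmic term,
$$a^*=\min_{i\ne j}R_{ij}\sqrt{\frac{\pi_i\pi_j}{\pi_i+\pi_j}} .$$
Equal weights give $a^*=R_{\min}/\sqrt{2K}$. Thus convergence of arbitrary generalized EM (GEM) updates fails on the region allowed by Ibrahim et al. We also give a repair.

3. We prove a **round lower bound for every server** after the `k-means++` seeding that FedGEM prescribes, and a matching upper bound (Theorem 3). Even a server that knows the ground truth cannot extend the local linear rate to this initialization.

## 2 Related Works

**Federated Clustering.** Dennis et al. (2021) show that heterogeneity can help one-shot clustering. Ibrahim et al. (2026) treat an unknown global number of clusters, and Goyal et al. (2026) also allow unknown local numbers. We study the update constraint introduced by Ibrahim et al.

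**Local Convergence.** Balakrishnan et al. (2017), Yan et al. (2017), and Kwon and Caramanis (2020) prove local convergence of EM or gradient EM. Segol and Nadler (2021) obtain, for both methods, any radius $\lambda R_{\min}$ with $\lambda<1/2$, which is optimal. For general GEM sequences, Wu (1983) gives sufficient conditions for convergence and Boyles (1983) gives a nonconvergent example. Theorem 2 shows that the GEM class has a smaller safe radius than EM, by a factor $\sqrt{K/2}$ for equal weights.

**Lower Bounds.** The closest work is Jin et al. (2016). They construct spurious local maxima and show that population EM and first-order EM fail with probability $1-e^{-\Omega(K)}$ after uniform seeding. Chen et al. (2020) describe the structure of such maxima. We borrow from Jin et al. the shape of the bad configuration, the boundary comparison that certifies it, and the idea of trapping seeds in distant groups. Theorem 3 covers `k-means++` (Arthur and Vassilvitskii, 2007) and all componentwise GEM rules. For this larger class the traps can be escaped, and we determine the order of the escape time.

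**Control Theory.** Chatterjee et al. (2019) analyze particular GEM algorithms as control systems. Our Lemma 1 adapts the bracket principle of Chow (1939), using sinusoidal controls as in Murray and Sastry (1993). We know of no earlier characterization of the set reachable by GEM.

## 3 Problem Setting

We fix one client and omit its index, so $K\ge2$ is its **local** number of components. It holds $x_1,\dots,x_N\in\mathbb R^d$ and uses fixed positive weights $\pi_k$ that sum to one. The symbol $\mathbb E$ denotes the average over its samples. For centers $\theta=(\theta_1,\dots,\theta_K)$, let
$$f_\theta(x)=-\log\sum_k\pi_ke^{-\|x-\theta_k\|^2/2}\ge0,\qquad F(\theta)=\mathbb Ef_\theta .$$
Up to a constant, $F$ is the average negative log-likelihood. The responsibilities, their averages, the M-step and the partial gradients of $F$ are
$$\gamma_k(x)=\pi_ke^{f_\theta(x)-\|x-\theta_k\|^2/2},\quad w_k=\mathbb E\gamma_k,\quad M_k=\frac{\mathbb E[\gamma_kx]}{w_k},\quad g_k=w_k(\theta_k-M_k).$$
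Critical points of $F$ are exactly the fixed points of the EM map $M$. Throughout, $C$ and $c$ are sufficiently large and sufficiently small positive absolute constants.

The uncertainty set of component $k$ is the largest ball about $M_k$ on which $z\mapsto\mathbb E[\gamma_k\|x-z\|^2]$ does not exceed its value at $\theta_k$. This function equals $w_k\|z-M_k\|^2$ plus a constant. Hence the squared radius is $\varepsilon_k=\|\theta_k-M_k\|^2$.

**Definition 1 (Admissible Step).** A step $\theta\to\theta'$ is *admissible* if $\|\theta'_k-M_k(\theta)\|\le\|\theta_k-M_k(\theta)\|$ for every $k$. It is *strict* if the inequality is strict for every center that moves. A point is *reachable* if finitely many admissible steps lead to it.

**Remark 1.** A collaborative round with $S$ local EM steps consists of $S$ admissible steps, the last chosen by the server. We allow the server any information, so the other clients need not be modeled.

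For $\theta'=\theta+\Delta$, put $\psi_k(x)=\frac12\|x-\theta_k\|^2-\frac12\|x-\theta'_k\|^2$. Jensen's inequality gives the usual EM bound
$$f_{\theta'}-f_\theta\le-\sum_k\gamma_k\psi_k,\qquad F(\theta')-F(\theta)\le\sum_kq_k,\tag{1}$$
where
$$q_k=-\mathbb E[\gamma_k\psi_k]=\langle g_k,\Delta_k\rangle+\tfrac{w_k}2\|\Delta_k\|^2=\tfrac{w_k}2\big(\|\theta'_k-M_k\|^2-\varepsilon_k\big).\tag{2}$$
Admissibility means that all $q_k\le0$. By strict convexity of $\sum_kq_k$, a nonzero admissible step has $F<F(\theta)$ on the open segment from $\theta$ to $\theta'$.

## 4 The Reachable Set

For a noncritical $\theta$, let $\mathcal W(\theta)$ be the connected component of $\{F<F(\theta)\}$ that contains $M(\theta)$.

**Theorem 1 (Reachable Set).** *Suppose $d\ge\max\{4,K+1\}$, the samples do not lie in an affine hyperplane, and $\theta^{(0)}$ is noncritical. Then every point of $\mathcal W(\theta^{(0)})$ is reachable from $\theta^{(0)}$ by strict steps. Conversely, every reachable point lies in the closure of $\mathcal W(\theta^{(0)})$.* (Proof in Appendix B.1.)

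The theorem needs neither separation nor a generative model. Moving one center around the boundary of its ball shifts the maximizers of the other components. Suitably phased oscillations therefore move one center away from its data while another moves closer. The spare dimensions then turn any path in $\mathcal W(\theta^{(0)})$ into a descending path.

## 5 Limits for Multi-Component Isotropic GMMs

**Model Setup.** Now let the samples be independent draws from $\sum_k\pi_k\mathcal N(\theta_k^*,I_d)$. Write $R_{ij}=\|\theta_i^*-\theta_j^*\|$, with extremes $R_{\min}$ and $R_{\max}\ge1$ over $i\ne j$. We say that $\theta$ *misses a cluster* if some $\theta_j^*$ is at distance at least $R_{\min}/2$ from every $\theta_k$.

### 5.1 Safe Initialization Radius

Set $\tau=\pi_{\min}^2/(100R_{\max})$ and $\sigma=2\sqrt{\log(3/\tau)}$. Thus $\sigma$ has order $\sqrt{\log(R_{\max}/\pi_{\min})}$.

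**Assumption 1 (Separation and Sample Size).** $R_{\min}\ge200\sigma$ and $N\ge Cd\sigma^2/(\pi_{\min}\tau^2)$.

**Theorem 2 (Safe Radius).** *Under Assumption 1, the following hold with probability at least $1-e^{-d}$.*

*(a) If $\|\theta_k^{(0)}-\theta_k^*\|\le a^*-14\sigma$ for all $k$, then every admissible sequence satisfies $\|M_k(\theta^{(t)})-\theta_k^*\|\le1$ for all $k$ and $t$.*

*(b) Let $d\ge\max\{4,K+1\}$. From every initialization with*
$$a^*+14\sigma\le\|\theta_k^{(0)}-\theta_k^*\|\le R_{\min}/2-4\sigma\quad\text{for all }k,$$
*one can reach an EM fixed point that misses a cluster.*

*(c) Suppose also that the weights are equal, $K\ge3$, and all separations other than $R_{12}$ are at least $10R_{12}$. Then the fixed point in (b) can be taken to be a local maximum of the likelihood.* (Proof in Appendix B.2.)

For equal weights and $K\ge3$, the interval in (b) is nonempty. The threshold is therefore sharp **for each such mixture**. The quantity $(a^*)^2$ is the smallest cost of merging two clusters in the sense of Ward (1963).

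**Remark 2.** If every client satisfies (a), all transmitted maximizers are accurate. Final aggregation with unit balls then returns the correct global count, provided distinct global centers are more than $4$ apart. In (b), all uncertainty radii vanish after finitely many steps, so no later admissible step corrects the error.

**Remark 3.** The inequality in Theorem 2 of Ibrahim et al. assumes that the previous iterate lies in the contraction region. For fixed $K\ge3$, equal weights and large separation, their region has radius $(\frac12-o(1))R_{\min}$. Part (b) shows that this region is not invariant, and that starting in it does not imply convergence.

Shrinking the radii by a factor $1-\eta$ restores invariance. By Lemma 3(iii), the update then satisfies $\|\theta_k'-\theta_k^*\|\le(1-\eta)\|\theta_k-\theta_k^*\|+2$. So every radius $a$ with $2/\eta\le a\le R_{\min}/2-4\sigma$ is preserved. This covers an averaging server that gives weight at least $\eta$ to the client's own maximizer.

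### 5.2 Round Complexity

Let $K=3m$, take equal weights, and fix orthonormal vectors $e_0,\dots,e_{2m}$. The mixture has $2m$ *groups*, and group $h$ has *base* $De_h$.

- For $1\le h\le m$, the group has the single true center $De_h$.
- For $m<h\le2m$, it has the pair of true centers $De_h\pm\frac{\sqrt d}{20}e_0$.

For the values of $D$ below, $R_{\min}=\sqrt d/10$ and $\sqrt2D\le R_{\max}\le2D$. When $D$ varies, the sample labels and Gaussian noise vectors are held fixed.

**Theorem 3 (Round Complexity).** *Suppose $d\ge C(K+\log N)$ and $N\ge CKd$. With probability at least $1-e^{-cd}$ over labels and noise, the following hold.*

*(a) Let $D\ge C\sqrt{Kd}$. With probability at least $1-e^{-K}-(7/8)^{K/6}$ over `k-means++`, every group receives a seed, and every admissible sequence misses a cluster at all times*
$$t\le D^2/(8000d).$$

*(b) There is a finite $D_0$, depending on the labels and noise, with the following property. For $D\ge D_0$, from any seeding at samples that meets every group, a relabeling of $\theta^*$ is reachable in at most $33D^2/d$ steps.* (Proof in Appendix B.3.)

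Part (a) gives $\Omega(R_{\max}^2/(Sd))$ rounds. It applies to FedGEM's own collaborative stage, whatever the other clients know. The instance can meet the separation and sample size conditions of Ibrahim et al.: take $d\gg K\log d$, $D$ polynomial in $d$, and $N$ a larger polynomial.

## 6 Conclusions

The uncertainty sets of FedGEM permit every change that does not cross a likelihood barrier. Initial errors in different components can therefore be pooled, which reduces the safe radius to $a^*$. The same freedom lets a server repair a bad seeding, but on our instances this takes order $R_{\max}^2/d$ steps. Limitations are discussed in Appendix C.

## A Supplementary Theoretical Results

### A.1 Following a Descent Curve

Here the hypotheses of Theorem 1 are in force. Let $\Omega=\{\theta:g_k\ne0\text{ for all }k\}$ and $H=\nabla^2F$. For $k\ne l$, differentiation gives $H_{kl}=\mathbb E[\gamma_k\gamma_l(x-\theta_k)(x-\theta_l)^\top]$. For a unit vector $v\perp\theta_k-\theta_l$, it follows that
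$$v^\top H_{kl}v=\mathbb E[\gamma_k\gamma_l\langle x-\theta_k,v\rangle^2]>0.\tag{3}$$
Since the sample covariance is positive definite, this is bounded away from zero for $\theta$ in a compact set.

**Lemma 1 (Descent Curves).** *If $\zeta:[0,1]\to\Omega$ is smooth and $(F\circ\zeta)'<0$ throughout, then $\zeta(1)$ is reachable from $\zeta(0)$ by strict steps.*

*Proof.* Call a smooth curve $\vartheta$ *componentwise descending* if $\langle g_k(\vartheta),\dot\vartheta_k\rangle<0$ for every $k$ at all times. Such a curve can be traversed by strict steps: on a partition of mesh $h$, (2) gives $q_k=h\langle g_k,\dot\vartheta_k\rangle+O(h^2)$ uniformly.

Fix $\theta\in\Omega$ and $b$ with $\langle\nabla F(\theta),b\rangle=-K\kappa<0$. We join $\theta$ to $\theta+\eta^2b$ by a componentwise descending curve for small $\eta$. Below, $g_k$ and $H$ without arguments are evaluated at $\theta$.

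Since $d\ge4$, for each $k\ge2$ there is a unit vector $v_k$ orthogonal to $g_1$, $g_k$ and $\theta_1-\theta_k$. With $\omega_k=2\pi k$, define for $t\in[0,1]$
$$A_1(t)=\sum_{k\ge2}v_k\sin\omega_kt,\qquad A_k(t)=c_kv_k(1-\cos\omega_kt)\quad(k\ge2).$$
Then $A(0)=A(1)=0$ and $\dot A_k\perp g_k$ for every $k$.

Put $\beta_k=\int_0^1\langle(HA)_k,\dot A_k\rangle\,dt$. Orthogonality of the sinusoids gives $\beta_k=\frac12\omega_kc_k\,v_k^\top H_{k1}v_k$ for $k\ge2$. By (3), we can choose the $c_k$ so that
$$\beta_k=-\kappa-\langle g_k,b_k\rangle\quad(k\ge2).$$
This identity also holds for $k=1$, because $\sum_k\beta_k=[\frac12A^\top HA]_0^1=0$ and the right sides sum to zero over all $k$.

Define $\lambda_k$ by $\lambda_k(0)=0$ and $\dot\lambda_k=\beta_k-\langle(HA)_k,\dot A_k\rangle$, so that $\lambda_k(1)=0$. The curve
$$\vartheta_k(t)=\theta_k+\eta A_k(t)+\eta^2\Big(tb_k+\lambda_k(t)\frac{g_k}{\|g_k\|^2}\Big)$$
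runs from $\theta$ to $\theta+\eta^2b$. Since $g_k(\vartheta)=g_k+\eta(HA)_k+O(\eta^2)$,
$$\langle g_k(\vartheta),\dot\vartheta_k\rangle=\eta^2\big(\langle g_k,b_k\rangle+\dot\lambda_k+\langle(HA)_k,\dot A_k\rangle\big)+O(\eta^3)=-\kappa\eta^2+O(\eta^3).$$
The remainder is uniform for bounded $b$ and for $\theta$ in a compact subset of $\Omega$.

Apply this with $\eta^2=1/n$, $\theta=\zeta(i/n)$ and $b=n\big(\zeta((i+1)/n)-\zeta(i/n)\big)$, for $0\le i<n$. For large $n$, all the values of $\kappa$ exceed a fixed positive number, so all $n$ curves are componentwise descending. ∎

### A.2 Estimates for Separated Mixtures

Let $\mathbb E_j$ average over the samples with label $j$, and let $\hat\pi_j$ be their proportion. For such a sample write $\xi=x-\theta_j^*$.

**Lemma 2 (Concentration).** *Under Assumption 1, with probability at least $1-e^{-d}$, for all $j$ and all unit vectors $u$,*
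$$|\hat\pi_j/\pi_j-1|\le\tau,\qquad\|\mathbb E_j\xi\|\le\tau,\qquad\mathbb E_j(|\langle\xi,u\rangle|-\sigma)_+^2\le\tau^2 .$$

*Proof.* The first two bounds follow from Chernoff's inequality and Gaussian concentration. For the third, condition on the labels, and let $n\ge N\pi_{\min}/2$ be the size of cluster $j$.

For fixed $u$, the square root $\Psi(u)$ of the left side is an $n^{-1/2}$-Lipschitz function of the noise. Its mean is at most $e^{-\sigma^2/4}=\tau/3$. Thus $\Psi(u)\le2\tau/3$ except with probability $e^{-n\tau^2/18}$. Except with probability $e^{-n/2}$, the noise matrix has operator norm at most $3\sqrt n$, and then $\Psi$ is $3$-Lipschitz in $u$. A union bound over $j$ and a $\tau/9$-net of size at most $(27/\tau)^d$ completes the proof. ∎

Define
$$r_{ij}=\|\theta_i-\theta_j^*\|,\qquad r_j=\min_ir_{ij},\qquad\rho(\theta)^2=\sum_j\hat\pi_jr_j^2,$$
$$\mathcal A=\{\theta:r_{ii}+r_{jj}\le R_{ij}-8\sigma\text{ for all }i\ne j\}.$$

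**Lemma 3 (Uniform Estimates).** *On the event of Lemma 2, the following hold for all $\theta$ and $\theta'$.*

*(i) If $F(\theta)\le F(\theta')$, then $\rho(\theta)\le\rho(\theta')+6\sigma$.*

*(ii) If $r_{lj}=r_j\le R_{\max}$ and $r_{ij}\ge r_j+8\sigma$, then $\mathbb E_j\gamma_i\le\mathbb E_j\log(1+\gamma_i/\gamma_l)\le\tau$.*

*(iii) If $\theta\in\mathcal A$, then $r_j=r_{jj}$ and $\|M_j(\theta)-\theta_j^*\|\le1$ for all $j$.*

*Proof.* (i) On cluster $j$, let $Z=\max_i|\langle\xi,u_i\rangle|$, where $u_i$ is a unit vector along $\theta_i-\theta_j^*$. Lemma 2 gives $\mathbb E_jZ^2\le(\sigma+\sqrt K\tau)^2\le4\sigma^2$. Also,
$$\min_i\tfrac12\|x-\theta_i\|^2-\tfrac12\|\xi\|^2\ge\min_{r\ge r_j}\big(\tfrac12r^2-rZ\big)\ge\tfrac12r_j^2-r_jZ-\tfrac12Z^2 .$$
Consequently
$$\mathbb E_j\min_i\tfrac12\|x-\theta_i\|^2\ge\tfrac12\mathbb E_j\|\xi\|^2+\tfrac12r_j^2-2\sigma r_j-2\sigma^2.\tag{4}$$
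The left side is at most $\mathbb E_jf_\theta$. In the other direction, keeping only the center nearest to $\theta_j^*$ and using $\log(1/\pi_{\min})\le\sigma^2$ gives
$$\mathbb E_jf_\theta\le\tfrac12\mathbb E_j\|\xi\|^2+\tfrac12r_j^2+\tau r_j+\sigma^2.$$
Average over $j$ and use $\sum_j\hat\pi_jr_j\le\rho$:
$$(\rho-2\sigma)^2-8\sigma^2\le2F(\theta)-\mathbb E\|\xi\|^2\le(\rho+\sigma)^2+\sigma^2.$$
These two bounds imply (i).

(ii) Put $s=r_{ij}-r_j\ge8\sigma$ and $Y=(|\langle\xi,u\rangle|-\sigma)_+$, where $u$ is the unit vector along $\theta_i-\theta_l$. Since $\|\theta_i-\theta_l\|\le s+2r_j$,
$$\log\frac{\gamma_i}{\gamma_l}\le\sigma^2+(s+2r_j)\Big(Y+\sigma-\frac s2\Big)\le\sigma^2-\frac{s^2}4+(s+2r_j)\Big(Y-\frac s8\Big)_+ .$$
As $(Y-s/8)_+\le2Y^2/s$, this is at most $-15\sigma^2+R_{\max}Y^2$. The function $t\mapsto\log(1+e^t)$ is increasing and $1$-Lipschitz. Hence
$$\mathbb E_j\log(1+\gamma_i/\gamma_l)\le e^{-15\sigma^2}+R_{\max}\tau^2\le\tau.$$
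Finally, $\gamma_i\le\gamma_i/(\gamma_i+\gamma_l)\le\log(1+\gamma_i/\gamma_l)$.

(iii) For $i\ne j$, we have $r_{ij}\ge R_{ij}-r_{ii}\ge r_{jj}+8\sigma$. Thus $r_j=r_{jj}\le R_{\max}$, and (ii) gives $\mathbb E_j\gamma_i\le\tau$.

For any function $0\le\chi\le1$, Lemma 2 gives $\|\mathbb E_j[\chi\xi]\|\le\sigma\mathbb E_j\chi+\tau$. Taking $\chi=1-\gamma_j$ on cluster $j$ and $\chi=\gamma_j$ on a cluster $l\ne j$ yields
$$\|\mathbb E_j[\gamma_j(x-\theta_j^*)]\|\le3K\sigma\tau,\qquad\|\mathbb E_l[\gamma_j(x-\theta_j^*)]\|\le3R_{\max}\tau.$$
Since $w_j\ge\hat\pi_j/2\ge\pi_{\min}/4$, we get $\|M_j-\theta_j^*\|\le6K\sigma\tau+12R_{\max}\tau/\pi_{\min}\le1$. ∎

### A.3 Growth of the Uncertainty Sets

Let $V_k=\mathbb E[\gamma_k\|x-\theta_k\|^2]/w_k$ and $\Phi_k=\log(\pi_k/w_k)$. Both $\varepsilon_k$ and the squared distance from $\theta_k$ to the nearest sample are at most $V_k$.

**Lemma 4 (Growth per Step).** *Suppose $f_\theta\le B$ at every sample. Then $V_k(\theta)\le2B+2\Phi_k(\theta)$, and every admissible step satisfies $\Phi_k(\theta')\le\Phi_k(\theta)+B$.*

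*Proof.* We have $\frac12\|x-\theta_k\|^2=f_\theta-\log(\gamma_k/\pi_k)$. Multiply by $\gamma_k$, average, and use $\mathbb E[\gamma_k\log\gamma_k]\ge w_k\log w_k$ to obtain the first claim.

The new responsibility is $\gamma_ke^{\psi_k+f_{\theta'}-f_\theta}\ge e^{-B}\gamma_k(1+\psi_k)$. Since $\mathbb E[\gamma_k\psi_k]\ge0$, the new value of $w_k$ is at least $e^{-B}w_k$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Write $\mathcal W=\mathcal W(\theta^{(0)})$ and $L=F(\theta^{(0)})$.

**Reachable points lie in $\overline{\mathcal W}$.** Consider a nonzero admissible step from $\theta\in\overline{\mathcal W}$. Then $\theta$ is noncritical, and the open segment of the step lies in $\{F<L\}$. Some neighborhood of $\theta$ meets $\{F<L\}$ in a connected set; when $F(\theta)=L$, this follows from the implicit function theorem. That set meets both $\mathcal W$ and the open segment. Hence the open segment lies in $\mathcal W$, and its endpoint lies in $\overline{\mathcal W}$.

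**Exceptional sets.** Let $\bar x=\mathbb Ex$, and let $Z$ be the set of $\theta$ for which $\theta_1-\bar x,\dots,\theta_K-\bar x$ are linearly dependent. It is closed and is a finite union of manifolds of codimension at least $d-K+1\ge2$.

By (3), the derivative of $g_k$ has rank at least $d-1$ everywhere. Thus the closed set $\Omega^c$ is also covered by countably many manifolds of codimension at least $2$. By transversality, a smooth curve with endpoints outside either set can be moved off that set by an arbitrarily $C^1$-small perturbation that fixes the endpoints.

**Common translations.** Suppose $z$ is orthogonal to all differences $\theta_k-\theta_l$, and write $\theta\oplus z=(\theta_k+z)_k$. For each $x$, this changes all $K$ squared distances by the same amount. Therefore
$$M(\theta\oplus z)=M(\theta),\qquad F(\theta\oplus z)=F(\theta)+\langle\theta_1-\bar x,z\rangle+\tfrac12\|z\|^2.\tag{5}$$

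**Reduction to endpoints in $\Omega\setminus Z$.** Fix a target $y\in\mathcal W$. The relation $y\in\mathcal W(\theta^{(0)})$ survives small changes of both points, because $F$ has a maximum below $L$ on a path from $M(\theta^{(0)})$ to $y$. We show that $\theta^{(0)}$ reaches, and $y$ is reached from, arbitrarily close points of $\Omega\setminus Z$.

- Let $\theta$ be noncritical, with $g_l\ne0$. By (3), we can choose $u$ with $\langle g_l,u\rangle<0$ and $H_{kl}u\ne0$ for all $k\ne l$. Replace $\theta_l$ by $\theta_l\pm\eta u$ to get $\theta^\pm$. For small $\eta>0$, both points lie in $\Omega$, and the steps $\theta^-\to\theta\to\theta^+$ are strict.
- If $y$ is critical, take a small $z\ne0$ as in (5). Then $y\oplus z\in\Omega$, and its EM step is a strict step to $y$.
- If $\theta\in\Omega$, the steps $\theta+\eta\nabla F(\theta)\to\theta\to\theta-\eta\nabla F(\theta)$ have all $q_k<0$ for small $\eta$. The two outer points can therefore be perturbed into $\Omega\setminus Z$.

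We may thus assume $\theta^{(0)},y\in\Omega\setminus Z$.

**Constructing a descent curve.** Take a smooth curve $\zeta:[0,1]\to\mathbb R^{Kd}$ from $\theta^{(0)}$ to $y$ that starts toward $M(\theta^{(0)})$ and stays in $\mathcal W$ at positive times. Perturb it off $Z$, and reparametrize it to be constant near time $1$, retaining $(F\circ\zeta)'(0)<0$.

There is a smooth $\phi\ge F\circ\zeta$ with $\phi'<0$ and equality at both ends. Indeed, take $\phi(s)=L-\eta s$ with small $\eta$ until $\zeta$ is constant, and then let $\phi$ decrease to $F(y)$.

Project $\zeta_1(s)-\bar x$ onto the orthogonal complement of the differences $\zeta_k(s)-\zeta_l(s)$. Write the projection as $\delta(s)n(s)$ with $\|n(s)\|=1$. Since $\zeta$ avoids $Z$, the functions $\delta>0$ and $n$ are smooth. Put
$$t(s)=\sqrt{\delta(s)^2+2\big(\phi(s)-F(\zeta(s))\big)}-\delta(s).$$
By (5), the value of $F$ along $\zeta\oplus tn$ is $\phi$. This curve has the same endpoints as $\zeta$. A small perturbation moves it into $\Omega$ and keeps the derivative of $F$ negative. Lemma 1 completes the proof. ∎

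### B.2 Proof of Theorem 2

We work on the event of Lemma 2. Almost surely, the samples do not lie in a hyperplane. Note that $\pi_i\pi_j/(\pi_i+\pi_j)\le1/4$, so $a^*\le R_{\min}/2$.

**Part (a).** The initial point is interior to $\mathcal A$. At a boundary point of $\mathcal A$, some pair has $r_{ii}+r_{jj}=R_{ij}-8\sigma$. Lemma 3(iii) and Cauchy–Schwarz then give
$$\rho^2\ge(1-\tau)(\pi_ir_{ii}^2+\pi_jr_{jj}^2)\ge(1-\tau)\frac{\pi_i\pi_j}{\pi_i+\pi_j}(R_{ij}-8\sigma)^2,$$
so $\rho\ge a^*-5\sigma$ there.

Along the polygonal path of an admissible sequence, $F\le F(\theta^{(0)})$. Lemma 3(i) gives $\rho\le a^*-8\sigma$ on this path. It therefore stays in $\mathcal A$, and Lemma 3(iii) applies.

**Part (b).** Here $\theta^{(0)}\in\mathcal A$ and $\rho(\theta^{(0)})\ge a^*+14\sigma$. Each $M_k(\theta^{(0)})$ is within $1$ of $\theta_k^*$, so $\theta^{(0)}$ is noncritical. By Lemma 3(i),
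$$\rho(\theta)<a^*+8\sigma\quad\Longrightarrow\quad F(\theta)<F(\theta^{(0)}).\tag{6}$$

Let the pair $(1,2)$ attain $a^*$. Set
$$p=\frac{\pi_1\theta_1^*+\pi_2\theta_2^*}{\pi_1+\pi_2},\qquad y=(p,p,\theta_3^*,\dots,\theta_K^*).$$
Then $\pi_1\|p-\theta_1^*\|^2+\pi_2\|p-\theta_2^*\|^2=(a^*)^2$. Consequently $\rho\le a^*+\sigma$ on the segments from $M(\theta^{(0)})$ to $\theta^*$ and from $\theta^*$ to $y$. By (6), $y\in\mathcal W(\theta^{(0)})$.

Run EM from $y$. Its first two centers remain equal, and its iterates remain in $\mathcal W(\theta^{(0)})$. They are bounded, since each $M_k$ lies in the convex hull of the samples. By (1) and (2), $\sum_kw_k\varepsilon_k\to0$, so any limit point is a fixed point.

Such a point has $F\le F(y)<F(\theta^{(0)})$, and hence belongs to $\mathcal W(\theta^{(0)})$. Theorem 1 reaches it in finitely many steps. It has at most $K-1$ distinct centers, so it misses a cluster.

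**Part (c).** Put $R=R_{12}$ and $y'=(p,\theta_3^*,\theta_3^*,\theta_4^*,\dots,\theta_K^*)$. Moving the second center from $y$ to $y'$ keeps $\rho\le a^*+\sigma$, since the first center stays at $p$. Let $\theta^\circ$ minimize $F$ on
$$\mathcal R=\{\theta:\|\theta_k-y'_k\|\le R/4\text{ for all }k\}.$$
Every point of $\mathcal R$ misses cluster $1$ or cluster $2$.

By Lemma 3(i), $\rho(\theta^\circ)\le a^*+7\sigma$. On the segment from $y'$ to $\theta^\circ$, each $r_j$ is convex: for $j\ne3$ its nearest center does not change, and $r_3$ is linear. Hence $\rho$ is convex there. By (6) and Theorem 1, $\theta^\circ$ is reachable.

It remains to show that $\theta^\circ$ is interior to $\mathcal R$. Form the following blocks:

- clusters $1,2$ with center $1$;
- cluster $3$ with centers $2,3$;
- cluster $k$ with center $k$, for each $k\ge4$.

Define $\tilde F$ as $F$, but retain for each sample only the centers in its block. Lemma 3(ii) gives $0\le\tilde F-F\le K\tau$ on $\mathcal R$.

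At a boundary point, some center is at distance $R/4$ from $y'_k$. The sample mean of its block is within $1$ of $y'_k$. Let $v$ be the block's mean squared distance to that mean. Reset all centers of the block to the mean, which keeps the point in $\mathcal R$.

If the block has one center, its average loss in $\tilde F$ drops by at least $(R/4-1)^2/2$. If it has two, the new average loss is $v/2+\log K-\log2$, while the old one was at least $v/2+\log K-\tau$. The latter bound follows from Lemma 3(ii) when $r_3\le R/8$, and from (4) when $r_3>R/8$.

Each block has mass at least $1/(2K)$, so $\tilde F$ drops by at least $1/(4K)>K\tau$. Thus $F$ also drops, and no boundary point is a minimizer. ∎

### B.3 Proof of Theorem 3

Let $X_h$ be the samples of group $h$. In this proof, $\mathbb E_h$ denotes their average and $\bar x_h$ their mean. Chernoff bounds, Gaussian norm and operator norm bounds, and a union bound give the following with probability at least $1-e^{-cd}$:

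- $|X_h|\ge N/(2K)$ for every $h$;
- every noise vector has norm in $[0.99\sqrt d,1.01\sqrt d]$;
- distinct samples of one group have squared distance in $[1.9d,2.1d]$;
- $\mathbb E_h\langle\xi,u\rangle^2\le4$ for every $h$ and every unit vector $u$.

We also use almost sure general position within each group.

By Cauchy–Schwarz, a weighted mean of $X_h$ with weights $0\le\chi\le1$ and $\mathbb E_h\chi\ge1/K$ lies within
$$\sqrt d/20+2\sqrt K\le0.06\sqrt d\tag{7}$$
of the base. In particular, $\|x-\bar x_h\|\in[0.88\sqrt d,1.12\sqrt d]$ on $X_h$, and the group's true centers are within $0.11\sqrt d$ of $\bar x_h$.

**Part (a): the seeding.** After a uniform first draw, `k-means++` draws each seed with probability proportional to squared distance from the previous seeds. Call a draw *wasted* if it falls in a seeded group while some group is unseeded.

The samples in seeded groups have total squared distance at most $2.1dN$. Those in an unseeded group contribute at least $D^2N/(2K)$. Thus each draw is wasted with conditional probability at most $5Kd/D^2$. The probability of at least $m/2$ wasted draws is at most $2^K(5Kd/D^2)^{m/2}\le e^{-K}$.

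Otherwise, all groups are seeded with at least $m/2$ draws remaining. While each single group has only one seed, the next draw falls in a single group with probability at least
$$\frac{1.9d\,m\,(N/(2K)-1)}{2.1dN}\ge\frac18 .$$
Except with probability $(7/8)^{m/2}$, some single group therefore receives two seeds. Then some pair group receives exactly one.

**Part (a): confinement.** Call the group containing a center's seed its *home*. We prove by induction that, for $t\le D^2/(8000d)$,

1. every center of $\theta^{(t)}$ is within $D/4$ of its home base;
2. $\mathbb E_hf_{\theta^{(t)}}\le2d+t/D^2$ for every $h$.

Both hold initially. Also $\Phi_k(\theta^{(0)})\le\log N$, because each seed has responsibility at least $1/K$ for its own sample.

Assume both statements through time $t$, where $t+1\le D^2/(8000d)$. At each of these times, $\mathbb E_hf\le3d$, so some sample of $X_h$ is within $\sqrt{6d}$ of a center. All of $X_h$ is then within $4\sqrt d$ of that center. Thus $f\le9d$ at every sample, and Lemma 4 gives
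$$V_k(\theta^{(t)})\le18(t+1)d+2\log N\le20(t+1)d\le D^2/400.$$
Center $k$ is therefore within $D/20$ of a sample, which by statement 1 is in its home. So it is within $D/10$ of its home base. Its next step has length at most $2\sqrt{\varepsilon_k}\le D/10$. This proves statement 1 at time $t+1$.

For statement 2, apply (1) on $X_h$:
$$\mathbb E\big[\mathbf 1_{X_h}(f_{\theta^{(t+1)}}-f_{\theta^{(t)}})\big]\le-\sum_k\mathbb E[\mathbf 1_{X_h}\gamma_k\psi_k].$$
Compare the right side with the sum of the $q_k$ over centers whose home is $h$, which is nonpositive. They differ only in terms that pair a sample with a center from another group. In these terms, $\gamma_k\le e^{-D^2/2}$ and $|\psi_k|\le2D^2$. Hence $\mathbb E_hf$ increases by at most $4K^2D^2e^{-D^2/2}\le1/D^2$, completing the induction.

The pair group with one seed thus has only one center within distance $D$ of its two true centers. One of them is missed.

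**Part (b): an oscillating configuration.** Constants in $O(\cdot)$ may now depend on the labels and noise, but not on $D$ or on the parameter $r$ below. A center that is alone in its group stays fixed until the last step. All other groups follow the construction below in parallel.

Fix a group with at least two seeds, and put the origin at $\bar x_h$. Project $X_h$ onto a fixed plane orthogonal to $e_0,\dots,e_{2m}$. An edge of the resulting convex polygon gives a unit vector $u$ in that plane, with exactly two maximizers $x_+,x_-$ of $\langle u,\cdot\rangle$ on $X_h$.

Let $v=(x_+-x_-)/\|x_+-x_-\|$, which is orthogonal to $u$. Write $x_\pm=p+\alpha_\pm v$ with $p\perp v$. Our norm bounds give
$$\pm\alpha_\pm=\frac{\|x_\pm\|^2-\|x_\mp\|^2+\|x_+-x_-\|^2}{2\|x_+-x_-\|}\ge0.48\sqrt d .$$

Put $s=\sqrt d/8$. For a sign $\varsigma$, a length $\ell\in[\sqrt d/4,\sqrt d/2]$ and $r>0$, define the state $(\varsigma,\ell,r)$ as follows. One center, the *anchor*, is at $z=\varsigma\ell v$. The group's other centers, the *spares*, are all at
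$$y=p+ru+\varsigma sv.$$

**Entering this configuration.** Consider $X_h$ alone, fitted with its own seeds and equal weights. The initial loss is at least $0.95d(1-K/|X_h|)\ge0.9d$.

Choose as anchor a center with $w_k\ge1/K$. By (7), its maximizer has norm at most $0.12\sqrt d$, so the seeding is noncritical. On the convex set of configurations whose anchor has norm at most $\sqrt d/2$, the loss is at most
$$\tfrac12(1.05d+0.25d)+\log K<0.9d.$$
This set contains both the EM update and the state $(+1,\sqrt d/2,r_0)$, for any $r_0$.

Theorem 1 reaches that state by finitely many strict steps, chosen independently of $D$. Along this fixed sequence, the maximizers of the full model converge to those of the isolated group as $D\to\infty$. Hence the same steps are admissible in the full model for large $D$. Groups that finish early wait.

**Moving the spares outward.** Consider a state with $r_0\le r\le3D$. Below, $o(1)$ is uniformly small when $r_0$ and $D$ are large.

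The centers of other groups remain at distance at least $\sqrt2D-O(1)$ from $X_h$, since their outward directions are orthogonal to all bases. Thus the anchor has responsibility $1-O(e^{-r}+e^{-D})$ on $X_h$. Its maximizer satisfies $\|M_{\rm a}\|=O(e^{-r}+e^{-D})$.

A spare's responsibilities on $X_h$ have size $e^{-r^2/2+O(r)}$ and are proportional to $(1+o(1))e^{\langle x,y-z\rangle}$. On other groups they are at most $e^{-r^2/2-D^2+O(D)}$, which is negligible in comparison. Its normalized responsibilities therefore concentrate on $x_+$ and $x_-$. The weight of $x_\varsigma$ relative to $x_{-\varsigma}$ is
$$(1+o(1))\,e^{-\|x_+-x_-\|(\ell-s)}\le e^{-d/8}.$$
Consequently its maximizer is $M_0+o(1)$, where $M_0=p-\varsigma\beta v$ and $\beta\ge\sqrt d/3$.

Take the step
$$(\varsigma,\ell,r)\longmapsto\Big(-\varsigma,\ \ell-2\|M_{\rm a}\|,\ \sqrt{r^2+d/8}\Big).$$
It is admissible for the anchor by the triangle inequality. For a spare moving from $y$ to $y'$,
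$$\|y-M_0\|^2-\|y'-M_0\|^2=4s\beta-d/8\ge d/24.$$
Since $\|y-y'\|=O(1)$, replacing $M_0$ by the exact maximizer changes this by $o(1)$. The step is therefore admissible for the spares.

Repeat it $\lceil32D^2/d\rceil$ times. The total decrease in $\ell$ is
$$O\Big(\sum_{t\ge0}e^{-\sqrt{r_0^2+td/8}}+D^2e^{-D}\Big).$$
Choosing first $r_0$ and then $D_0$ large keeps $\ell\ge\sqrt d/4$ and $r\le3D$ throughout. At the end, $r\ge2D$.

**The last step.** Each spare's uncertainty set is now centered within $O(1)$ of its home and has radius at least $2D-O(1)$. It contains every true center.

Each anchor or lone center has an uncertainty set centered at $\bar x_h+o(1)$, with radius at least $\sqrt d/4-o(1)$. It contains the true centers of its own group.

Send these $2m$ centers to one true center in each group, and send the $m$ spares to the remaining true centers. The total number of steps is $32D^2/d+O(1)$, which is at most $33D^2/d$ for large $D$. ∎

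## C Limitations and Future Work

- **Dimension.** The reachability constructions require $d\ge\max\{4,K+1\}$. Theorem 2(a) holds in every dimension, but we have not shown it to be sharp in lower dimensions.
- **Length of the harmful sequences.** The sequences in Theorem 2(b) and (c) use the client's data and may be very long, because separated components interact weakly. They refute guarantees for arbitrary admissible updates. They do not show that FedGEM's particular averaging rule fails from those initializations.
- **Scope of the round bounds.** The lower bound holds for all $D\ge C\sqrt{Kd}$, while the matching upper bound is proved only for $D\ge D_0$. Both concern the collaborative stage. Restarts and final aggregation are not admissible steps and are not covered.
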